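# Finding the Maximum of an Array with Forbidden Subarrays: A Logarithmic–Linear Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arrays of fixed dimension $d$, with distinct entries and all sides at most $n$, that are promised to have some property. The property may be anything that depends only on the order of the entries and is inherited by subarrays. We prove that the number of probes needed to find the maximum is always $O(1)$, or $\Theta(\log n)$, or between $\Omega(n)$ and $O(n^{d-\varepsilon})$ for some $\varepsilon>0$, or $\Theta(n^d)$. Three explicit obstructions determine the case, with or without randomization, and the case can be computed from any finite list of forbidden subarrays. For global optimization, this answers the question of Demaine and Langerman of which matrix properties allow a polylogarithmic search. The third case includes a matrix property of randomized complexity $n^{4/3}$, up to logarithmic factors. Deterministic local optimization of matrices behaves differently. It is undecidable whether a finite list gives complexity $O(\log n)$ or $\Omega(n)$, and if infinite lists are allowed then every exponent between 0 and 1 occurs.

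## 1 Introduction

Geometric optimization and dynamic programming often lead to a matrix that is too large to write down, but whose entries can be probed one at a time and obey some order constraints. The best-known constraint is total monotonicity, under which the maximum of an $n\times n$ matrix can be found with $O(n)$ probes [2]. Demaine and Langerman [9] set out to learn which constraints bring this number down to a polylogarithm. They showed that $O(\log n)$ probes suffice if every submatrix has a unique local maximum. If only the rows and columns are unimodal, then the global maximum needs $\Omega(n)$ probes and a local maximum needs $\Theta(\log^2 n)$. With no assumption, a local maximum needs $\Theta(n)$ probes [14,16].

These constraints are all *total*: they pass to submatrices, and so can be described by forbidden submatrices. The paper [9] closes by asking which complexities arise from all possible choices of forbidden submatrices. The later work on matrix searching that we know of treats one structure at a time, such as saddlepoints [8]. Forbidden order patterns in arrays have also been studied in property testing [6], where the task is different.

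We classify all total properties at once, in every fixed dimension. Our main result is that, for the global maximum, *there is no complexity between logarithmic and linear*. A property needs $\Omega(n)$ probes exactly when it contains arbitrarily large copies of a configuration that we call a diagonal spike. Otherwise one deterministic algorithm finds the maximum with $O(\log n)$ probes and polylogarithmic time. There is a second gap at the top: either a constant fraction of $n^d$ entries must be read, or a power of $n$ can be saved. For finite lists of forbidden subarrays, both thresholds are decidable. Table 1 lists the results.

| Problem | Total property | Probes | |
|---|---|---|---|
| Global, any fixed $d$ | no peaks | $O(1)$ | [Thm. 1] |
| | peaks, no diagonal spikes | $\Theta(\log n)$ | [Thm. 1] |
| | diagonal spikes, no full spikes | $\Omega(n)$, $O(n^{d-\varepsilon})$ | [Thm. 1] |
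| | full spikes | $\Theta(n^d)$ | [Thm. 1] |
| Global, $d=2$, randomized | rotated totally monotone | $\Omega(n^{4/3})$, $O(n^{4/3}\log^4 n)$ | [Thm. 4] |
| Local, $d=2$, deterministic | given by a finite list | $O(\log n)$ versus $\Omega(n)$ is undecidable | [Thm. 5] |
| | one for each $0<\alpha<1$, infinite lists allowed | $\Omega(n^\alpha)$, $O(n^\alpha\log n)$ | [Thm. 6] |

**Table 1.** Worst-case bounds over arrays with distinct entries and all sides at most $n$. The hidden constants and $\varepsilon>0$ depend on the property.

We do not determine the exact growth rate of every property in the third row. Theorem 4 shows that this row contains non-integer exponents. For local maxima, Theorems 5 and 6 show that neither the decision procedure nor the logarithmic–linear gap has an analogue.

The closest earlier idea is the *inference dimension* of Kane, Lovett, Moran and Zhang [13], which separates logarithmic from linear query complexity in active learning. It asks whether every large sample contains a point whose label follows from the other points. Our elimination lemmas are statements of this kind, and we borrow their symmetrization argument in Section 5. What is new is that for total properties the possible failures of inference reduce to explicit configurations that can be recognized by a finite computation. The reduction uses Ramsey theory for arrays [5,11], and our homogeneous arrays are instances of Fraïssé's chainable structures.

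Section 2 defines the obstructions and states the classification. Section 3 gives the elimination lemmas, and Sections 4 and 5 prove the two gaps. Section 6 presents the exponent $4/3$, and Section 7 treats local optimization.

## 2 Forbidden Subarrays and Obstructions

Fix $d\ge1$ and write $[n]=\{1,\dots,n\}$. An *array* is an injective function $A:[n_1]\times\dots\times[n_d]\to\mathbb R$. Its arguments are *cells* and its values are *entries*. A *subarray* keeps a nonempty set of indices on each axis. Two arrays with the same sides have the same *order type* if their entries are ordered in the same way.

A *total property* $\mathcal P$ is a class of arrays that is closed under taking subarrays and depends only on order types. It is *finitely defined* if it consists of the arrays having no subarray from a finite list of order types. Forbidding a partial order, as in [9], means forbidding its linear extensions.

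An algorithm knows $\mathcal P$ and the sides of its input $A\in\mathcal P$, and a probe returns one real entry. Complexity is the worst-case number of probes over inputs with all sides at most $n$. A randomized algorithm must be correct with probability at least $2/3$.

*Homogeneous arrays.* Two tuples of integers have the same *pattern* if an increasing map takes one to the other. Let $S$ be a set of integers and $E$ a set of axes. An injective function $F:S^E\to\mathbb R$ is *homogeneous* if the outcome of comparing $F(u)$ with $F(v)$ depends only on the pattern of the concatenated tuple $(u,v)$.

**Lemma 1.** *For every $k$, if $|S|$ is large enough in terms of $k$ and $d$, then every injective $F:S^E\to\mathbb R$ is homogeneous on $S_0^E$ for some $S_0\subseteq S$ of size $k$.*

*Proof.* For $j=1,\dots,2d$ in turn, color each $j$-subset $U$ by the order type of $F$ on $U^E$, and apply Ramsey's theorem. □

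*Obstructions.* Consider an array with side $2r+1$ on each axis of a nonempty set $E$, and side 1 on the other axes. Label each axis of $E$ by $-r,\dots,r$, in increasing or decreasing order, so that the cells become the vectors $u\in\{-r,\dots,r\}^E$. Suppose that the maximum is at $u=0$. We call this array

- a *peak* of radius $r$ if $|E|=1$;
- a *diagonal spike* of radius $r$ if it is homogeneous on the cells with no zero coordinate;
- a *full spike* of radius $r$ if $E$ contains all axes and the comparison of any two cells $u,v\ne0$ depends only on the signs of the differences $u_\ell-v_\ell$.

For example, raising the middle entry of a sorted row above all the others gives a diagonal spike. Doing the same to a lexicographically sorted matrix gives a full spike.

We say that $\mathcal P$ *has* an obstruction of a given kind if it contains one of every radius. Since the outermost labels can be deleted, it suffices to contain one of arbitrarily large radius. Every full spike is a diagonal spike, and every diagonal spike contains a peak of the same radius.

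**Theorem 1.** *For every total property $\mathcal P$ of $d$-dimensional arrays, the probe complexity of finding the maximum is*

1. *$O(1)$ if $\mathcal P$ does not have peaks;*
2. *$\Theta(\log n)$ if it has peaks but not diagonal spikes;*
3. *$\Omega(n)$ and $O(n^{d-\varepsilon})$, for some $\varepsilon=\varepsilon(\mathcal P)>0$, if it has diagonal spikes but not full spikes;*
4. *$\Theta(n^d)$ if it has full spikes.*

*The upper bounds are deterministic, and the lower bounds hold for randomized algorithms. If $\mathcal P$ is given by a finite list of forbidden subarrays, the case can be computed from the list.*

The bounds are proved in Sections 4 and 5. The last sentence follows from the next lemma, since there are finitely many order types of a given radius. Call a labeled array *uniform* if the comparison of any two cells $u,v$ depends only on the pattern of $(u,v,0)$.

**Lemma 2.** *Let $\mathcal P$ be defined by forbidden subarrays with sides at most $b$, and let $r_0=d\max\{b,4\}$. Then $\mathcal P$ has obstructions of a given kind if and only if it contains a uniform one of radius $r_0$.*

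*Proof.* Take an obstruction of very large radius. For a set $U$ of at most $2d$ negative labels and a set $V$ of at most $2d$ positive labels, color $(U,V)$ by the order type of the subarray on $U\cup\{0\}\cup V$. Apply the product Ramsey theorem for each pair of sizes. This leaves $r_0$ negative and $r_0$ positive labels that, together with 0, span a uniform obstruction of the same kind.

Conversely, let $A\in\mathcal P$ be a uniform obstruction of radius $r_0$, and let $r>r_0$. Any set of at most $r_0$ labels from $\{-r,\dots,r\}$ can be sent into $\{-r_0,\dots,r_0\}$ by an increasing map $\varphi$ that fixes 0. For $u,v\in\{-r,\dots,r\}^E$, put $u\prec v$ if $A(\varphi u)<A(\varphi v)$. By uniformity, this does not depend on $\varphi$.

A failure of transitivity involves at most $3d$ labels, a failure of the defining conditions of the obstruction at most $4d$, and a forbidden subarray at most $bd$. Any of these would be carried into $A$ by some $\varphi$. So $\prec$ is the order type of an obstruction of radius $r$ in $\mathcal P$. □

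## 3 Elimination Lemmas

The absence of spikes lets us rule out cells that have not been probed. Constants in this section depend only on $d$ and $r$.

**Lemma 3.** *Suppose that $\mathcal P$ contains no diagonal spike of radius $r$. Let $x$ be a cell of $A\in\mathcal P$, and let $E$ be a nonempty set of axes. For each $\ell\in E$, let*
$$z_\ell(-r),\dots,z_\ell(-1),\ x_\ell,\ z_\ell(1),\dots,z_\ell(r)$$
*be a strictly monotone sequence of indices. For $u\in\{\pm1,\dots,\pm r\}^E$, let $F(u)$ be the entry with coordinates $z_\ell(u_\ell)$ for $\ell\in E$ and $x_\ell$ for $\ell\notin E$. If $F$ is homogeneous, then $x$ is not the maximum.*

*Proof.* Otherwise these indices span a diagonal spike of radius $r$. □

Now choose on each axis $\ell$ a set $Z_\ell$ of *cuts* that includes the last index, and probe all of $Z_1\times\dots\times Z_d$. A *gap* is a maximal interval of indices that are not cuts. An *atom* is a gap or a single cut, and a *block* is a product of atoms, one from each axis.

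A cell is *excluded* if Lemma 3 applies to it with a function $F$ read from these probes. Whether this happens depends only on the block of the cell. We call the remaining blocks *live*. The *slab* of a gap on axis $\ell$ is the set of cells whose $\ell$th coordinate lies in that gap.

**Lemma 4.** *Under the hypothesis of Lemma 3 on $\mathcal P$, there is a constant $R$ such that, for every $A\in\mathcal P$ and every choice of cuts, the live blocks are covered by at most $dR$ slabs and $R$ single cells.*

*Proof.* Call two distinct blocks *independent* if there is no axis on which they use the same gap. We claim that for large $R$, no $R$ live blocks are pairwise independent.

Suppose otherwise. By Ramsey's theorem, there is a long sequence of these blocks whose atoms, on each axis, are constant, strictly increasing or strictly decreasing. Let $E$ be the set of axes on which they are not constant. It is nonempty because the blocks are distinct. On the other axes the common atom is a cut, by independence.

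Keep every second block of the sequence. For $\ell\in E$, let $z_\ell(s)$ be the first cut at or after the atom of the $s$th remaining block. Because we skipped blocks, $z_\ell$ is strictly monotone, and the atom of block $s$ lies strictly between $z_\ell(s')$ and $z_\ell(s'')$ whenever $s'<s<s''$.

Map $(s_\ell)_{\ell\in E}$ to the entry with coordinates $z_\ell(s_\ell)$ on $E$ and the common cuts elsewhere. All these entries have been probed. By Lemma 1, this function is homogeneous on $S_0^E$ for a set $S_0$ of size $2r+1$. The block indexed by the median of $S_0$ is then excluded, a contradiction.

Take a maximal family of pairwise independent live blocks. It has fewer than $R$ members, and every other live block shares a gap with one of them. So the slabs of the members' gaps cover all live blocks, except for members that have no gap. Those members are single cells. □

A *$K$-grid* is a product of $d$ sets of $K$ indices. A $(2r+1)$-grid is *good* if comparisons between its cells other than the center depend only on the signs of their coordinate differences. If $\mathcal P$ contains no full spike of radius $r$, then the center of a good grid in an array of $\mathcal P$ is not the maximum.

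We use two published results. Fishburn and Graham [11] proved that for every $k$ there is an $R$ such that any injective function on an $R$-grid is lexicographic on some $k$-grid, after permuting and reflecting the axes. Erdős [10] proved that a subset of a $K$-grid containing no $R$-grid has $O(K^{d-\delta})$ cells, where $\delta=R^{1-d}$.

**Lemma 5.** *There are constants $c\ge1$ and $0<\delta\le1$ with the following property. If a subset $S$ of a $K$-grid carries distinct values, then all but at most $cK^{d-\delta}$ cells of $S$ are centers of good grids contained in $S$.*

*Proof.* Take $R$ for $k=2r+1$. A lexicographic grid is good, so the exceptional cells contain no $R$-grid. Apply the bound of Erdős. □

## 4 Peaks and Diagonal Spikes

### 4.1 Lower Bounds

**Lemma 6.** *If $\mathcal P$ does not have peaks, then $O(1)$ probes suffice. If it has peaks, then $\Omega(\log n)$ probes are necessary.*

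*Proof.* If there is no peak of radius $r$, then on each axis the maximum lies among the first $r$ or the last $r$ indices. So $(2r)^d$ probes suffice.

Otherwise, take a peak with entries $a_1,\dots,a_n,p,b_1,\dots,b_n$. For each $t\in[n]$, the subarray
$$(a_1,\dots,a_{t-1},p,b_{t+1},\dots,b_n)$$
is in $\mathcal P$ and has its maximum at $t$. Over these $n$ inputs, each probe has at most three answers. Once its random bits are fixed, an algorithm making $q$ probes is therefore correct for at most $3^q$ values of $t$. Hence $3^q\ge 2n/3$. □

**Lemma 7.** *If $\mathcal P$ has diagonal spikes, then $\Omega(n)$ probes are necessary.*

*Proof.* Take a diagonal spike of radius $n$. Let $B$ be its subarray on the labels $1,\dots,n$. For $t\in[n]$, let $A_t$ be its subarray on the labels $1-t,\dots,n-t$, relabeled by adding $t$. The maximum of $A_t$ is at $(t,\dots,t)$.

By homogeneity, $A_t$ and $B$ order the cells with no coordinate equal to $t$ in the same way. After an increasing change of the values of $A_t$, the two arrays are equal on those cells.

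Fix the random bits of an algorithm making $q$ probes, and run it on $B$. Its probes and its output involve at most $d(q+1)$ labels. For every other label $t$, it runs identically on $A_t$ and is wrong. Hence $d(q+1)\ge2n/3$. □

### 4.2 The Logarithmic Algorithm

**Theorem 2.** *If $\mathcal P$ does not have diagonal spikes, then a deterministic algorithm finds the maximum with $O(\log n)$ probes and polylogarithmically many other operations.*

*Proof.* Fix $r$ such that $\mathcal P$ contains no diagonal spike of radius $r$. Take $R$ from Lemma 4 and put $L=4dR$. We maintain a set $C$ of candidates that contains the maximum, starting with all cells. When $|C|<4R$, we probe all of $C$ and stop.

Otherwise, we choose cuts on each axis from left to right. An index becomes a cut if adding it to the current gap would put more than $|C|/L$ candidates in the slab of that gap. The last index is also a cut. This gives at most $L+1$ cuts per axis, and every slab has at most $|C|/L$ candidates.

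We probe the at most $(L+1)^d$ cells formed by the cuts and remove all excluded cells from $C$. By Lemma 4, the number of candidates left is at most
$$dR\,|C|/L+R\le|C|/2 .$$
So there are $O(\log n)$ rounds, each with $O(1)$ probes.

After $t$ rounds, $C$ is a union of $O(t^d)$ disjoint boxes, namely blocks of the common refinement of all cuts so far. The next cuts can be found by binary search, counting candidates box by box. Finding the live blocks takes a constant number of comparisons. □

To prove a logarithmic bound it is now enough to exclude spikes. As an illustration, the next corollary covers total unimodality in every fixed dimension and with 8-neighborhoods, two extensions anticipated in [9].

**Corollary 1.** *Fix $h\ge1$. Suppose that each array in $\mathcal P$ has only one cell that exceeds all other cells within $\ell_\infty$-distance $h$. Then $O(\log n)$ probes suffice.*

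*Proof.* Consider a diagonal spike of radius $r=d+h$, and let $y$ be its largest cell with no zero coordinate. List the nonzero labels in order.

Suppose that some maximal run of consecutive labels used by $y$ reaches neither end of the list. Shifting this run one place down or up gives cells $y^-$ and $y^+$, and the tuples $(y^-,y)$ and $(y,y^+)$ have the same pattern. By homogeneity, one of $y^-,y^+$ exceeds $y$, which is impossible.

So every coordinate of $y$ has absolute value at least $r-d+1>h$. Then both $y$ and the center exceed all other cells within distance $h$, and the spike is not in $\mathcal P$. □

## 5 Full Spikes

**Lemma 8.** *If $\mathcal P$ has full spikes, then $\Omega(n^d)$ probes are necessary.*

*Proof.* Take a full spike of radius $n$, and let $B$ be its subarray on $[n]^d$. For $t\in[n]^d$, let $A_t$ be its subarray on $[n]^d-t$, relabeled by adding $t$. After an increasing change of values, $A_t$ equals $B$ except at its maximum $t$. As in Lemma 7, an algorithm making $q$ probes needs $q+1\ge 2n^d/3$. □

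**Theorem 3.** *If $\mathcal P$ does not have full spikes, then a deterministic algorithm finds the maximum with $O(n^{d-\varepsilon})$ probes for some $\varepsilon>0$.*

*Proof.* Fix $r$ such that $\mathcal P$ contains no full spike of radius $r$, and take $c,\delta$ from Lemma 5. Let $X\subseteq[n]^d$ be the set of cells, with $n$ large. Put
$$K=\lceil n^{1/3}\rceil,\qquad p=K^{-\delta/2},\qquad m=c\,n^dK^{-\delta}.$$
We find one sparse set $S$ of probes that rules out most cells of every input. The method is a union bound over short descriptions, as in sample compression.

Let $Y=(Y_1,\dots,Y_d)$ consist of $(K-1)$-subsets of $[n]$. Let $H(Y)$ be the set of cells $x\in X$ with $x_\ell\in Y_\ell$ for some $\ell$, so that $|H(Y)|\le dKn^{d-1}$. A *sketch* $\tau$ consists of $Y$, a set $T\subseteq H(Y)$, and a linear order on $T$. There are $\exp(O(Kn^{d-1}\log n))$ sketches.

Let $C(\tau)$ be the set of cells of $X\setminus H(Y)$ that are not the center of any $(2r+1)$-grid whose other cells lie in $T$ and make it good under the given order. If this order is that of the input, then the maximum lies in $H(Y)\cup C(\tau)$.

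*Claim 1. For every $S\subseteq X$ and every input, there is a $Y$ such that the sketch $\tau$ with $T=S\cap H(Y)$, ordered by the input, satisfies $|S\cap C(\tau)|\le m$.*

Choose a uniformly random $K$-grid $\Gamma\subseteq[n]^d$ and a uniformly random $x\in\Gamma$. Obtain $Y$ from the index sets of $\Gamma$ by deleting the coordinates of $x$. Every cell of $S\cap\Gamma$ other than $x$ lies in $T$. So if $x\in S\cap C(\tau)$, then $x$ is one of the exceptional cells of Lemma 5 for $S\cap\Gamma$. This has probability at most $cK^{-\delta}$. Given $Y$, the point $x$ is uniform on a set of at most $n^d$ points that contains $C(\tau)$. Hence the expectation of $|S\cap C(\tau)|$ is at most $m$, which proves the claim.

*Claim 2. There is a set $S\subseteq X$ with $|S|\le2pn^d$ such that $|S\cap C(\tau)|>m$ for every sketch with $|C(\tau)|\ge2m/p$.*

Put each cell in $S$ independently with probability $p$. The size bound fails with probability at most $1/2$. By the Chernoff bound, a fixed sketch fails with probability at most $e^{-m/4}$. We have $m=\Omega(n^{d-1/3})$, while the logarithm of the number of sketches is $O(n^{d-2/3}\log n)$. A union bound proves the claim.

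The algorithm probes the set $S$ of Claim 2. Without further probes, it finds a sketch $\tau$ as in Claim 1. Then $|C(\tau)|<2m/p$. It finishes by probing $H(Y)\cup C(\tau)$. The total is at most
$$2pn^d+dKn^{d-1}+2m/p=O(n^{d-\delta/6}).\qquad\square$$

This completes the proof of Theorem 1.

## 6 Rotated Totally Monotone Matrices

From here on $d=2$. A matrix $M$ is *totally monotone* if $M(i,j)<M(i,j')$ implies $M(i',j)<M(i',j')$ whenever $i<i'$ and $j<j'$. Thus two columns change their relative order at most once. All row maxima, or all row minima, of such a matrix can be found with a number of probes linear in the sum of its sides [2].

Call $A$ *rotated totally monotone* if, for each entry $w$ other than the largest, the matrix with entries $1/(w-A(i,j))$ is totally monotone on the rows below the row of $w$. This transformation moves the entries greater than $w$ below all the others and keeps the order within each group. A violation is witnessed by the order of at most six entries: $w$, a larger entry, and a $2\times2$ submatrix. So this is a finitely defined total property.

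**Theorem 4.** *The randomized probe complexity of finding the maximum of a rotated totally monotone matrix is $\Omega(n^{4/3})$ and $O(n^{4/3}\log^4n)$.*

The upper bound adapts to the probe model the standard tools for incidences between points and pseudolines [1,7]. We start with matrices that have few rows.

**Lemma 9.** *Let $M$ be a totally monotone matrix with $m\le n$ rows, $N\le n$ columns and distinct nonzero entries. With probability at least $1-n^{-2}$, we can find the largest negative entry, if any, of every row with $O((m^2+N)\log^3n)$ probes.*

*Proof.* Suppose first that we have a set of rows and an ordering of the columns along which these rows have $X$ sign changes in total. Build a balanced binary tree on the ordering. At each node, starting from the root, compute the row minima and maxima of the submatrix formed by the node's columns, in their original order, and the rows that had both signs at its parent.

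This determines all signs and the largest negative entry of each row. A row has both signs at a node only if one of its sign changes lies inside the node. So the cost is $O(m+(N+X)\log n)$.

Next, on any $k$ rows there is an ordering with $O(k^2)$ sign changes. Indeed, two columns cannot have signs $(+,-,+)$ and $(-,+,-)$ on the same three rows, so the sign vectors of the columns have VC-dimension at most 2. By Haussler's packing bound [12], any set of them with pairwise Hamming distances at least $\Delta\le k$ has size $O((k/\Delta)^2)$. Take nested maximal such sets for $\Delta=1,2,4,\dots$, and join each member to a nearest member of the next set. This gives a spanning tree of total length $O(k^2)$, and a traversal of the tree gives the ordering.

Finally, process the rows in random order, in batches of sizes $1,1,2,4,\dots$. For each batch, use an ordering that has $O(m^2)$ sign changes on the earlier rows, whose signs are known. Apart from the first, each batch is a random subset, of at most half the size, of its union with the earlier rows. By the Chernoff bound, with probability at least $1-n^{-2}$ the following holds for all these batches and all pairs of columns: the two columns differ in sign on at most three times as many rows of the batch as earlier rows, plus $O(\log n)$. So each of the $O(\log n)$ batches has $X=O(m^2+N\log n)$. □

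*Proof of Theorem 4.* For the upper bound we may assume that there are at least two columns. Probe the first row, let $w$ be its smallest entry, and let $M=1/(w-A)$ on the other rows. The maximum of $A$ is in the first row or corresponds to the largest negative entry of some row of $M$.

Sample each column with probability $n^{-2/3}$. With high probability $O(n^{1/3})$ columns are sampled. Probe them completely. For each sampled column and each other column, find by binary search where they change order. This costs $O(n^{4/3}\log n)$ probes. Add two virtual sampled columns with entries $-\infty$ and $+\infty$.

A *trapezoid* is a pair $(a,b)$ of sampled columns, together with a maximal interval of rows in which the entry of $a$ immediately precedes the entry of $b$ among the sampled entries. Each pair changes order at most once, and an adjacent transposition creates at most three new adjacent pairs. So there are $O(n^{2/3})$ trapezoids.

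The *conflict list* of a trapezoid consists of the columns whose entry lies between those of $a$ and $b$ in some row of the interval. These lists are known from the binary searches, and they contain no sampled column. A union bound over the $O(n^4)$ choices of $a$, $b$ and the interval shows that, with high probability, every list has at most $5n^{2/3}\ln n$ columns.

Assign row $i$ to the trapezoid with $i$ in its interval and $M(i,a)<0<M(i,b)$. The largest negative entry of the row is in column $a$ or in the conflict list. Split the rows into $O(n^{2/3})$ groups, each consisting of at most $n^{1/3}$ rows assigned to one trapezoid. Applying Lemma 9 to each group and its conflict list costs $O(n^{4/3}\log^4n)$ in total.

For the lower bound, take $n$ points and $n$ lines with $\Omega(n^{4/3})$ incidences [15, Chapter 4]. After a generic projective transformation, the points $(x_j,y_j)$ have $x_1<\dots<x_n$, and the lines $y=s_ix+c_i$ have $s_1>\dots>s_n$. Put $D(i,j)=y_j-s_ix_j-c_i$. For $j<j'$, the difference $D(i,j')-D(i,j)$ strictly increases with $i$. Hence every sufficiently small perturbation of $D$ is totally monotone.

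Fix such a perturbation $D'$ that has distinct nonzero entries and is positive at all incidences. For an incidence $t$, obtain $D_t$ from $D'$ by changing entry $t$ to a negative number closer to zero than every entry of $D'$. Then $D_t$ is also a small perturbation of $D$. With an increasing map $\varphi:\mathbb R\to(0,1)$, define
$$B(i,j)=\begin{cases} i+\varphi(D'(i,j))&\text{if }D'(i,j)<0,\\ -i-1+\varphi(D'(i,j))&\text{if }D'(i,j)>0.\end{cases}$$
Let $A_t$ be $B$ with entry $t$ replaced by $n+2$.

Let $w$ be a nonmaximal entry of $A_t$, in row $i$. Then $|w|<i+1$, while all entries of later rows have absolute value greater than $i+1$. So each later row of $1/(w-A_t)$ is ordered like the same row of $D_t$. Thus $A_t$ is rotated totally monotone, and likewise so is $B$. Since $A_t$ differs from $B$ only at its maximum $t$, the argument of Lemma 8 gives the bound $\Omega(n^{4/3})$. □

## 7 Local Optimization

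A *local maximum* of a matrix is a cell that exceeds its at most four horizontal and vertical neighbors. All algorithms in this section are deterministic.

### 7.1 Hidden Staircases

Fix a set $J\subseteq\{2,3,\dots\}$ of *optional* columns, no two of them consecutive. A *staircase* in an $(N+1)\times N$ matrix is given by $m\in[N]$ and rows $1=y_0\le y_1\le\dots\le y_m$. Each column $j\le m$ either *descends*, meaning $y_j=y_{j-1}+1$, or is *flat*, meaning $y_j=y_{j-1}$. Only optional columns may be flat. The staircase consists of the cells $(y_{j-1},j)$ and $(y_j,j)$ for $1\le j\le m$. These form a path that moves right and down, with at most two cells in each column and at most three in each row.

A *background* is a matrix with distinct negative entries in which every cell except $(1,1)$ has a larger neighbor above it or to its left. To *plant* a staircase, replace the entry of each of its cells $(i,j)$ by $i+j$. The last cell of the staircase is then the only local maximum. Hiding a path is the usual way to prove lower bounds for local search [14,16]. We need a version for these restricted paths.

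**Lemma 10.** *For any fixed background, finding the local maximum after an unknown staircase has been planted takes at least $|J\cap[N]|/3$ probes.*

*Proof.* Let $T=|J\cap[N]|$. Split the columns into stages $0,\dots,T$, starting a new stage at each optional column. Consider only staircases that end with the last column of a stage.

Say that a staircase visits the node $(t,h)$ of *level* $t$ if it reaches stage $t$ and exactly $h$ of the first $t$ optional columns descend. Staircases then correspond to directed paths from $(0,0)$ in the graph with edges from $(t,h)$ to $(t+1,h)$ and $(t+1,h+1)$. A cell $(i,j)$ is on the staircase if and only if $y_j=i$, or $y_j=i+1$ and $y_{j-1}=i$. So three queries of the form "is this node visited?" simulate a probe. We show that $T$ such queries are needed to find the last node.

The adversary keeps a committed path ending at a *head*, initially $(0,0)$. It also keeps the set $X$ of nodes above the level of the head that it has declared unvisited. The invariant is that some path from the head to level $T$ avoids $X$. Queries at or below the level of the head are answered from the committed path. A query $v$ at a higher level is answered "no" if the invariant survives adding $v$ to $X$.

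Otherwise, let $t$ be the first level that cannot be reached from the head while avoiding $X\cup\{v\}$. Take a path from the head to level $T$ that avoids $X$. It visits $v$ at or before level $t$. The adversary commits to this path up to level $t$ and answers "yes".

A nonempty set of $k$ nodes on one level has at least $k+1$ successors. Yet the set reachable while avoiding $X\cup\{v\}$ shrank from one node to none. So the newly committed levels contain at least as many queried nodes as there are such levels. Consequently, the level of the head never exceeds the number of queries. While this level is less than $T$, the answers are consistent both with a path that ends at the head and with one that reaches level $T$. □

### 7.2 Undecidability

**Theorem 5.** *From a finite set $\mathcal T$ of Wang tiles one can compute a finite list of forbidden submatrices, defining a property $\mathcal P_{\mathcal T}$, such that:*

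1. *if $\mathcal T$ tiles the plane, then finding a local maximum needs $\Omega(n)$ probes, even on matrices of $\mathcal P_{\mathcal T}$ with only one local maximum;*
2. *otherwise $O(\log n)$ probes suffice on all of $\mathcal P_{\mathcal T}$.*

*Hence no algorithm can distinguish these two cases from the list.*

*Proof.* The last sentence follows from Berger's theorem that tiling the plane is undecidable [3]. Tilings have been used before to prove undecidability for hereditary classes [4]. The difficulty here is that a forbidden submatrix cannot say that two rows are adjacent. We let a staircase certify adjacency instead.

*Encoding tiles by bits.* Number the symbols of $\mathcal T\times\{0,1\}$ from 1 to $\lambda-1$, and give symbol number $s$ the codeword $1^s0^{\lambda-s}$. A *stack* is a sequence of symbols $(t_1,e),(t_2,e),\dots$ with a common $e$, in which each $t_a$ fits above $t_{a+1}$. Stacks $(t_a,e)_a$ and $(t'_a,e')_a$ are *compatible* if either

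- $e=0$, $e'=1$, and $t'_a=t_a$ for all $a$; or
- $e'=0$, and $t_a$ fits to the left of $t'_a$ for all $a$.

Write the codewords of two compatible stacks of height four downward, side by side. Let $W$ be the set of all $3\lambda\times2$ windows of the bit matrices obtained in this way.

For every $k$ there is a $k'$ with the following property: if all contiguous $3\lambda\times2$ windows of a $k'\times k'$ bit matrix are in $W$, then $\mathcal T$ tiles a $k\times k$ square. To see this, note that codeword boundaries are exactly the places where a 0 lies above a 1. In every window they are $\lambda$ apart and at the same heights in both columns. So, apart from its top and bottom margins, the matrix splits into aligned codewords. Each $2\times2$ block of codewords lies in a window, so the columns decode to stacks, and adjacent stacks are compatible. A stack with $e=1$ repeats the tiles of its left neighbor, and no two such stacks are adjacent. Deleting them leaves a large tiled rectangle.

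*The property.* Call a cell of a matrix $A$ *raised* if its entry exceeds some entry in an earlier column. A *ladder* of length $k$ consists of rows $r_0<\dots<r_k$ and columns $c_1<\dots<c_k$ such that all cells $(r_{s-1},c_s)$ and $(r_s,c_s)$ are raised. We define $\mathcal P_{\mathcal T}$ by three rules.

- (R1) A raised entry exceeds every entry in every earlier column.
- (R2) A row has at most three raised cells. A column has at most two, and if it has two then the lower one holds the larger entry.
- (R3) Let $r_0,\dots,r_{3\lambda}$ be the rows of a ladder. Let $c<c'$ be the columns of a ladder of length 2 whose rows all come after $r_{3\lambda}$. For $a\in[3\lambda]$ and $j\in\{c,c'\}$, record a 1 if $A(r_{a-1},j)>A(r_a,j)$ and a 0 otherwise. The resulting bit matrix is in $W$.

Being raised occurs only as a hypothesis in these rules, and it is witnessed by one more entry. So every violation is witnessed by a submatrix of bounded size, and a violation in a submatrix is a violation in the whole matrix. The rules therefore amount to a computable finite list.

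*If $\mathcal T$ tiles the plane.* Let $J=\{3,5,7,\dots\}$. Take a background whose column $j$ has its entries in $(-j-1,-j)$ and whose first column decreases downward. For $j\ge2$, let the comparisons of consecutive entries in column $j$ spell the stack given by column $\lfloor j/2\rfloor$ of the tiling, with $e=j\bmod 2$.

Plant any staircase. The raised cells are exactly the staircase cells outside the first column, so (R1) and (R2) hold. The rows of any ladder are consecutive. The columns $c<c'$ in (R3) are successive descending columns, so either $c'=c+1$, or $c$ is even and $c'=c+2$. In both cases their stacks are compatible. The entries compared in (R3) lie above the staircase and so belong to the background. Thus (R3) holds, and Lemma 10 gives the bound $\Omega(n)$.

*If $\mathcal T$ does not tile the plane.* By compactness, it fails to tile some $k\times k$ square. Given $A\in\mathcal P_{\mathcal T}$, use binary search to find a cell of the first column that exceeds its vertical neighbors. If it is not a local maximum, then its right neighbor is raised. From there, keep moving to a larger neighbor until none exists.

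By (R1), a larger neighbor of a raised cell is not to its left, and is therefore raised. By (R2), it is not above. So the walk moves right and down through raised cells, with at most one down step or two right steps in succession. Its down steps form a ladder.

Suppose that it makes $2k'+1$ down steps. By (R3), the rows of the first $k'$ steps and the columns of the last $k'$ steps give a $k'\times k'$ bit matrix with all windows in $W$. This is impossible. So the walk has bounded length, and the algorithm makes $O(\log n)$ probes. □

### 7.3 Intermediate Complexities

**Theorem 6.** *Let $0=o_0<o_1<\cdots$ be integers whose consecutive differences are at least 2 and nondecreasing. Let $g(n)$ be the number of $t\ge1$ with $o_t\le n$. There is a total property of matrices, not necessarily finitely defined, for which finding a local maximum takes $\Omega(g(n))$ and $O((g(n)+\log n)\log n)$ probes.*

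The differences $1+\lceil t^{1/\alpha-1}\rceil$ give $g(n)=\Theta(n^\alpha)$ for any $0<\alpha<1$.

*Proof.* Let $J=\{o_1,o_2,\dots\}$. For each $N$, use the background with entries $-(2+\eta)i-j$, where $\eta=1/(N+2)$. The property consists of the order types of all submatrices of these backgrounds with a staircase planted. Lemma 10 gives the lower bound.

For the upper bound, let $A$ be such a submatrix. Denote by $\rho(i)$ and $\kappa(j)$ the unknown original indices of its rows and columns. A cell other than $(1,1)$ is on the staircase if and only if its entry exceeds $A(1,1)$.

Let $\pi$ be the walk in $A$ that starts at $(1,1)$ and moves to a larger neighbor for as long as possible. It is unique, it moves right and down, and all its cells except possibly the first are on the staircase. Between staircase cells, a down step advances one original row, and a right step advances at most two original columns. So these cells span at most $2n$ original columns. As the differences $o_t-o_{t-1}$ are nondecreasing, at most $2g(n)+2$ of these columns are optional.

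We find the end of $\pi$ by jumping along it. With $O(1)$ probes, we follow $\pi$ until it ends or enters row 5. Now suppose that $\pi$ enters $(i,j)$ by a down step, with $i\ge5$. Rows $2,\dots,i$ of $A$ are then consecutive in the original matrix, and we use them as a ruler.

For $0\le s\le i-4$, let $Q(s)$ be the following statement: the $2s$ original columns after $\kappa(j)$ all descend, and they and the $2s$ original rows after $\rho(i)$ are all present in $A$. If $Q(s)$ holds, then so does $Q(s')$ for all $s'<s$, and $\pi$ enters $(i+2s,j+2s)$ by a down step. For $s\ge1$, we claim that $Q(s)$ holds exactly when $(i+2s,j+2s)$ is a staircase cell of $A$ and
$$A(i-2-s,\;j+2s)>A(i-2,\;j).$$

Both entries in this inequality lie above the staircase. So it says that $\kappa(j+2s)-\kappa(j)<(2+\eta)s$, that is, that none of the $2s$ columns is missing. The staircase descends at most $2s$ rows in these columns, while $\rho(i+2s)\ge\rho(i)+2s$. So, given the inequality, $(i+2s,j+2s)$ is on the staircase exactly when all these columns descend and no row is missing. This proves the claim.

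By binary search, find the largest $s\le i-4$ for which $Q(s)$ holds, and jump to $(i+2s,j+2s)$. Follow $\pi$ through two more down steps, stopping if it ends, and repeat.

If $s=i-4$, the row index grows by a factor of at least $3/2$. This happens $O(\log n)$ times. Otherwise $Q(s+1)$ fails. If the next two original columns both descended, the two down steps would take place in them and $Q(s+1)$ would hold. So unless $\pi$ ends, we pass a flat column. This happens at most $2g(n)+2$ times. Each iteration costs $O(\log n)$ probes. □

## 8 Conclusion

For a total property in fixed dimension, the maximum can be found with polylogarithmically many probes exactly when large diagonal spikes are forbidden, and then $O(\log n)$ probes suffice. Finite lists of forbidden subarrays can be tested for this condition. For deterministic local optimization of matrices, no such test exists.

Several questions remain. For matrices, which exponents occur in case 3 of Theorem 1 besides 1 and $4/3$, and can they approach 2? Can the running time in Theorem 2 always be reduced to $O(\log n)$? Our constants come from Ramsey's theorem and are very large, so it would also be useful to know their true dependence on the forbidden subarrays. Finally, we do not know whether a finite list can give local optimization an exponent strictly between 0 and 1.
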